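# Resonant Nets: The Smoothed Pareto Frontier of Timing-Driven Routing Trees on the Hanan Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—A routing tree is judged by its wirelength and by its delay, the length of its longest source-sink path. Exact optimization of both has been justified by a smoothed bound: a net with $n$ pins, whose coordinates are independent with densities at most $\kappa$, is claimed to have $O(n^3\kappa)$ Pareto-optimal solutions in expectation. We show that this claim is false, even for uniformly random pins, and prove bounds to replace it. We count objective pairs of trees on the Hanan grid, for pins in the unit square and constant $\kappa$. Suppose delays are capped at a constant $\Delta\ge1$. For all sufficiently large $\kappa$, the worst input distribution then has a frontier of size $2^{\tilde\Theta(\sqrt n)}$ with high probability. We give an exact algorithm that computes this capped frontier in $2^{\tilde O(\sqrt n)}$ time with high probability, whereas worst-case nets require $2^{\Omega(n)}$ time. Without the cap, the frontier has at most $2^{\tilde O(n^{17/18})}$ points with high probability.**

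## I. Introduction

A timing-driven router connects a source to its sinks by a rectilinear Steiner tree that is short and has short source-sink paths. Classical methods [2] [3] [4] return one compromise for each value of a parameter. Chen, Yao and Yin [1] instead compute the Pareto frontier, using a dynamic program on the Hanan grid. They observe that the frontier can be exponentially large. They then state, with a proof sketch, that its expected size is $O(n^3\kappa)$ for $\kappa$-smoothed nets [1, Theorem 2]. This statement is the theoretical basis of their approach.

**Why does noise fail to shrink the frontier?** Known smoothed bounds perturb one objective independently of the other. In routing, both objectives depend on the same coordinates. Consider a horizontal trunk with three sinks above it, each attached by a vertical stub. Raising the trunk by $u$ adds $2u$ to the trunk and removes $3u$ from the stubs. One unit of wirelength is thus exchanged for exactly two units of delay, and a small perturbation of the pins does not change this rate. We call this *resonance*. If $k$ such places lie on the critical path, no combination of choices dominates another. The difficulty is to show that random nets contain many such places, and that no other tree dominates the resulting solutions.

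### A. Our Contributions

All frontiers below are taken over the Hanan grid, with pins in the unit square. In particular, the least possible delay is at most 2.

- We disprove the polynomial bound for every fixed $\kappa\ge1$. For an absolute constant $\kappa_0$ and $\kappa_0\le\kappa\le n$, some $\kappa$-smoothed nets have $2^{\Omega(\sqrt{\kappa n})}$ Pareto points of delay at most 1, with high probability. For uniform pins, the expected frontier size is $2^{\Omega(n^{1/39})}$. (Section III)
- We show that the exponent $\sqrt n$ is tight, up to logarithmic factors, for constant $\kappa\ge\kappa_0$ and any constant delay cap $\Delta\ge1$. For constant $\kappa$ we also bound the uncapped frontier by $2^{\tilde O(n^{17/18})}$. Both bounds hold with high probability. (Section IV)
- We give an exact algorithm for the capped frontier. For constant $\kappa$ and $\Delta$, it runs in $2^{\tilde O(\sqrt n)}$ time with high probability. For $\kappa\ge\kappa_0$ this matches the lower bound on the output size, up to logarithmic factors in the exponent. (Section V)

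These results are asymptotic and have large constants. They do not conflict with the small frontiers measured in [1] for $n\le9$.

### B. Comparisons with Related Work

**Smoothed Pareto frontiers.** Smoothed analysis is due to Spielman and Teng [5]. Beier and Vöcking [6] proved a polynomial bound for knapsack, and [7] [8] treat any fixed number of objectives. These results assume independent perturbations in different objectives. Our uncapped bound allows shared noise. It combines the Sauer–Shelah lemma [9] with a many-coordinate form of the exchange argument behind the isolation lemma [10].

**Trade-off gadgets.** The worst-case example in [1] chains local trade-offs at carefully chosen coordinates. So does Zhu's reduction from Partition for spanning trees [11]. Maßberg [12] analyzes sliding segments in a fixed topology and shows that path-length bounds can force Steiner points off the Hanan grid. We use his sliding move in Lemma 1.

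**Exact algorithms.** Pareto-DW [1] adapts Dreyfus–Wagner [13] and takes $3^n$ times a polynomial in $n$ and in the sizes of its Pareto sets. Subexponential algorithms are known for the two single-objective problems, rectilinear Steiner trees and arborescences [14]. Recent algorithms for length-constrained trees in planar graphs [15] [16] are approximate. Our algorithm uses the fundamental cycles of Lipton and Tarjan [17], taken in the unknown optimal tree.

## II. Preliminaries

**Notations.** The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. A point $p$ has abscissa $x(p)$ and height $y(p)$. Table I lists the main symbols.

TABLE I. NOTATIONS.

| Notation | Meaning |
|---|---|
| $P$, $r$, $G$ | The $n$ pins, the source, the Hanan grid |
| $w(T)$, $d(T)$ | Total length, longest source-sink path |
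| $F(T)$ | $2w(T)+d(T)$ |
| $f(D)$ | Least wirelength on $G$ with delay at most $D$ |
| $S$, $S_\Delta$ | The frontier, and its points with $d\le\Delta$ |

**Problem formulation.** A *network* is a connected finite union of horizontal and vertical segments. A *routing tree* is an acyclic network that contains $P$ and whose leaves are pins. Every network containing $P$ contains a routing tree with the same source-sink distances, so we may use networks as competing solutions. A *root path* is a path starting at $r$.

The grid $G$ consists of the horizontal and vertical lines through the pins, within their bounding box. The frontier $S$ is the set of non-dominated pairs $(w(T),d(T))$ over trees on $G$. This is the set that Pareto-DW computes. Its points correspond to the jumps of the non-increasing function $f$, where $f(D)=\infty$ if $D$ is infeasible.

Contrary to a remark in [1], the restriction to $G$ matters. Take source $(0,0)$ and sinks $(4,2),(8,2),(12,2),(16,0)$. A trunk at height 1 gives $(w,d)=(21,18)$. A tree on $G$ with $d\le18$ contains the bottom row and has $w\ge22$. Allowing all routing trees does not rescue the polynomial bound, since Lemma 3 below then gives a continuum of Pareto points.

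A tree on $G$ is *optimal for $D$* if it has delay at most $D$ and wirelength $f(D)$. Its *key vertices* are its pins and branch points, of which there are fewer than $2n$. We always assume that consecutive key vertices of an optimal tree are joined by a path with at most one bend. Redrawing the paths in this way increases neither objective. It creates no overlap or cycle, since that would give a shorter feasible tree.

*Definition 1 (Smoothed nets [1]):* A net is *$\kappa$-smoothed* if its $2n$ coordinates are independent and each has a density on $[0,1]$ bounded by $\kappa$.

**Lemma 1:**

1. *If a network contains shortest rectilinear paths from a vertex of $G$ to some other vertices of $G$, then so does a network on $G$ of no greater length.*
2. *In the unit square, any $k$ vertices of $G$ can be joined to $r$ by shortest paths on $G$ whose union has length $O(\sqrt k)$.*
3. *The minimum of $F$ over all routing trees is attained on $G$.*

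*Proof:* (1) Clamp the network to the bounding box. Between each two consecutive grid lines choose a uniformly random threshold, and round coordinates down or up according to it. This fixes grid vertices, keeps monotone paths monotone, and does not increase expected length.

(2) Use the column of $r$ and rows spaced $1/\sqrt k$ apart, one of them through $r$. Attach each vertex vertically to the nearest row on the side of $r$. Then apply (1).

(3) View a tree as a graph with vertices in the plane and $\ell_1$ edge lengths. Take a maximal connected set of vertices of equal height, and suppose it contains no pin. Move it vertically toward the side where it has more neighbors, or toward its parent in case of a tie, until it reaches the height of a neighbor.

In the first case, a move by $\delta$ lowers $w$ by at least $\delta$ and raises each delay by at most $2\delta$. In the second case, $w$ is unchanged and no delay grows. So $F$ does not increase, and the number of equal-height components drops. Repeat this, and then do the same for abscissas. All vertices end on $G$, which carries only finitely many trees. □

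## III. Lower Bounds on Pareto Frontiers

**Theorem 1:** *There is an absolute constant $\kappa_0$ such that the following hold.*

- *(a) For $\kappa_0\le\kappa\le n$, some $\kappa$-smoothed net has $|S_1|\ge2^{\Omega(\sqrt{\kappa n})}$ w.h.p.*
- *(b) For every fixed $\kappa>1$, some $\kappa$-smoothed net has $|S|\ge2^{\Omega(\sqrt n)}$ with probability $\Omega(1)$. The constants depend on $\kappa$.*
- *(c) For independent uniform pins, $\mathbb E|S|\ge2^{\Omega(n^{1/39})}$.*

Every minimizer of $F$ is Pareto-optimal. We first describe nets with many minimizers, and then show how they arise at random. We work at a convenient scale and rescale at the end.

### A. Nets with many minimizers

Let $\varepsilon\le1/400$ be an absolute constant, to be fixed in Lemma 4. A *lane* is a set of $m$ pins in $[0,1]\times[0,\eta]$, where $m\eta\le\varepsilon$. A lane pin is *low* if its height is at most $\eta/3$, and *high* if its height is at least $2\eta/3$.

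A *block of gap $g$* is an interval $(x_0,x_{10})\subseteq(0,1)$ with three properties:

- It contains the abscissas $x_1<\dots<x_9$ of exactly nine lane pins.
- Pins 4, 5, 6 are high, and the other six are low.
- Each of the ten gaps $(x_i,x_{i+1})$ has length at least $g$.

A lane has *order $k$* if it has $2k$ disjoint blocks of gap $4\varepsilon/k$.

*Definition 2 (Antenna):* Let $Q=[-\varepsilon,500]^2$. An *antenna of order $k$* is a net consisting of:

- a source $r\in[-\varepsilon,0]^2$ and a lane of order $k$;
- one *guide* pin in $[2,2+\varepsilon]\times[j,j+\varepsilon]$ for each $j=1,\dots,50$;
- an arbitrary nonempty set of *outer* pins in $[-\varepsilon,\infty)^2\setminus Q$.

Every tree for an antenna has delay above 500. The guides force all paths to outer pins to leave the lane at its right end, wherever those pins are.

**Lemma 2:** *Let $T$ be a minimizer of $F$ on the grid of an antenna. For some $y_0\in(1,50)$, the top side of $Z=[-\varepsilon,1]\times[-\varepsilon,y_0]$ misses $T$, and $w(T\cap Z)\le45$.*

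*Proof:* Let $N$ be the network formed by the path $r\to(x(r),0)\to(2,0)$, the segment $\{2\}\times[-\varepsilon,51]$, and stubs to the lane and guide pins. Its length is at most $53+54\varepsilon$. So it reaches these pins with delay far below $d(T)$.

Let $R=[-\varepsilon,3]\times[-\varepsilon,51]$. An *exit* of $Q$ or $R$ is the last point in that rectangle on the root path of an outer pin. Exits lie on the top or right side.

Replace $T\cap Q$ by $N$, the row and column of $r$ in $Q$, and the top and right sides of $Q$. Every exit is now reached by a shortest path, so $d$ does not increase. By minimality, $w(T\cap Q)\le2055$.

The paths that continue from distinct exits of $R$ are disjoint, and each has length at least 449 inside $Q$. Hence $R$ has at most four exits.

Now replace $T\cap R$ by $N$ and a horizontal segment from the line $x=2$ to each exit. This uses length at most 62 and raises $d$ by at most 5. By minimality, $w(T\cap R)\le65$.

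The $\ell_1$ balls of radius $0.4$ around the guides are disjoint and lie in $R\cap\{x>1\}$. Together they contain length at least 20 of $T$. So $T\cap R\cap\{x\le1\}$ has length at most 45, and it misses some height in $(1,50)$. □

**Lemma 3 (Resonance):** *For every antenna of order $k$ there is a number $d_0$ with the following property. For all $u_1,\dots,u_k\in[\eta/3,2\eta/3]$, some minimizer of $F$ has delay $d_0+2\sum_ju_j$. This minimizer lies on $G$ if every $u_j$ is the height of a pin.*

*Proof:* Take $T$ and $Z$ from Lemmas 1(3) and 2.

*Step 1: Most vertical lines meet $T\cap Z$ once.* Let $H$ be the horizontal length of $T\cap Z$. Project $T\cap Z$ onto the right side of $Z$. The result is connected, because $T$ leaves $Z$ only through that side. Add the path $r\to(x(r),0)\to(1,0)\to(1,y(r))$ and stubs to the lane pins.

The wirelength increases by at most $1-x(r)+3\varepsilon-H$. Each root path to a pin outside $Z$ loses horizontal length at least $1-x(r)$, so $d$ grows by at most $2\varepsilon$. Minimality gives
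$$H\le1-x(r)+4\varepsilon .$$

Every vertical line with abscissa in $(x(r),1)$ meets $T\cap Z$. Therefore the abscissas of lines meeting it more than once have measure at most $4\varepsilon$. They can fill a gap, up to measure zero, in at most $k$ blocks. Fix $k$ other blocks. In each gap of each of them, choose a non-grid vertical line that meets $T\cap Z$ in a single *cut point*.

A cut point separates the part of $T\cap Z$ on its left, which contains $r$, from the rest of $T$.

*Step 2: The cost of a block.* Consider a chosen block with cut points $q_0,\dots,q_9$ at heights $s_0,\dots,s_9$. Let its pins be $(x_i,y_i)$. Define the *cost* of the subtree between $q_0$ and $q_9$ as twice its length plus the length of its $q_0$–$q_9$ path.

The subtree between $q_{i-1}$ and $q_i$ contains both points and pin $i$. So the cost is at least $3(x(q_9)-x(q_0))+\Phi(s)$, where
$$\Phi(s)=\sum_{i=1}^9\Big(3|s_i-s_{i-1}|+2\operatorname{dist}\big(y_i,[s_{i-1},s_i]\big)\Big)$$
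and $[a,b]$ denotes the interval between $a$ and $b$.

For any heights $s$, this bound is attained by a *canonical* subtree. It runs horizontally at height $s_i$ in gap $i$, and has a vertical segment at $x_i$ spanning $s_{i-1}$, $y_i$ and $s_i$.

*Step 3: A family of equally good blocks.* Let $\alpha\le\eta/3$ be the greatest height of a low pin in the block. Given $u\in[\eta/3,2\eta/3]$, put
$$s'_0=s_0,\quad s'_9=s_9,\quad s'_4=s'_5=u,\quad s'_i=\min(s_i,\alpha)\ \text{ otherwise.}$$
We claim that $\Phi(s')\le\Phi(s)$.

For a level $\theta$, define bits $\sigma_i=\mathbf 1[s_i>\theta]$ and $\beta_i=\mathbf 1[y_i>\theta]$. Charge term $i$ an amount 3 if $\sigma_{i-1}\ne\sigma_i$, an amount 2 if $\sigma_{i-1}=\sigma_i\ne\beta_i$, and 0 otherwise. Then $\Phi(s)$ is the integral of the total charge over $\theta$. We use one observation.

(∗) Three consecutive terms with the same pin bit $\beta$ are charged at least 3 for each of their two end bits $\sigma$ that differs from $\beta$.

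Indeed, if exactly one end differs, the bits change somewhere. If both differ, then either the bits change twice or all three terms are charged 2.

Suppose $\theta<\alpha$. Passing to $s'$ only sets bits 4 and 5 to one. Terms 4–6 are then charged $3(1-\sigma_3)+3(1-\sigma_6)$. By (∗), this is no more than before.

Suppose $\theta\ge\alpha$, and let $j$ high pins lie above $\theta$. The new total charge is $3\sigma_0+3\sigma_9+2j$; note that $j=3$ when $\theta<u$. By (∗), the old charge of the six low terms is at least $3(\sigma_0+\sigma_3+\sigma_6+\sigma_9)$. Now add $3\sigma_3+3\sigma_6$ to the old charge of terms 4–6. The sum equals $2j$ if $\sigma_3=\dots=\sigma_6=0$, and is at least $6\ge2j$ otherwise. This proves the claim.

The path through the canonical subtree for $s'$ has length $2u$ plus a constant, since $s'_3,s'_6\le u$.

*Step 4: Combining the blocks.* Make this replacement in all $k$ blocks, using $u_j$ in block $j$. Let $q$ be the rightmost cut point, and let $U$ be the part of the tree on the source side of $q$. The sum of $2w(U)$ and the delay of $q$ does not increase.

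This sum was at most $3\cdot45$, so no pin of $U$ determines $d$, before or after the replacement. Thus $F$ does not increase, and the new tree is a minimizer. Its delay is a constant plus $2\sum_ju_j$. All its coordinates, except possibly the $u_j$, are grid coordinates. □

Suppose that $M$ pins have heights in $[\eta/3,2\eta/3]$. In our random nets these heights are almost surely linearly independent over $\mathbb Q$. Different multisets of $k$ of them then have different sums, so
$$|S|\ge\binom{M+k-1}{k}.\tag{1}$$
In particular, $|S|\ge2^k$ if $M>k$.

### B. Random antennas

**Lemma 4:** *The constant $\varepsilon$ can be chosen so that the following holds. Place $m$ independent uniform pins in $[0,1]\times[0,\eta]$, where $m\eta\le\varepsilon$. With probability $1-e^{-\Omega(m)}$, they form a lane of order $k=\Omega(m)$, and more than $k$ of them have heights in $[\eta/3,2\eta/3]$.*

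*Proof:* Divide $[0,1]$ into $m$ equal cells, and each cell into 19 equal columns. Call a cell *good* if it has exactly nine pins, one in each even column, with the low and high pattern of a block. A good cell is a block of gap $1/(19m)$.

For large $m$, each cell is good with probability at least an absolute constant $c\in(0,1)$. Moving one pin changes the number of good cells by at most two. By the bounded differences inequality, at least $cm/2$ cells are good with probability $1-e^{-\Omega(m)}$.

Take $k=\lfloor cm/4\rfloor$ and $\varepsilon=c/400$, so that $1/(19m)\ge4\varepsilon/k$. The last assertion follows from a Chernoff bound. □

A lane is too thin to hold all the pins at bounded density. The next lemma lets us put the others where they cannot destroy its Pareto points.

**Lemma 5:** *Let $P=A\cup\{p\}\cup B$ have horizontal extent $W$. Assume that:*

- *the source $r$ is a highest pin of $B$;*
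- *some $r'\in A$ is both a lowest and a leftmost pin of $A$;*
- *$x(p)\le x(r)\le x(r')$, and both $y(p)-y(r)$ and $y(r')-y(p)$ are at least $3W$.*

*Let $f_A$ and $f_B$ be the wirelength functions of $A$ with source $r'$ and of $B$ with source $r$, both on the grid of $P$. Put $b=y(r')-y(r)$. Then*
$$f(D)=f_B(D)+f_A(D-\|r'-r\|_1)+b+x(r')-x(p).\tag{2}$$

*Proof:* For the upper bound, join $r$ and $r'$ vertically to the horizontal segment from $p$ to $(x(r'),y(p))$.

For the lower bound, let $T$ be optimal for $D$. Let $\psi$ clamp points to the half-plane $y\le y(r)$. Let $\varphi$ clamp points to the quadrant above and to the right of $r'$. The map $\psi$ lengthens no path. The map $\varphi$ sends $r$ to $r'$ and shortens each root path to a pin of $A$ by at least $\|r'-r\|_1$.

Suppose $T$ has length at least $b+3W$ strictly between the rows of $r$ and $r'$. Then $w(\psi(T))+w(\varphi(T))\le w(T)-(b+3W)+2W$, which proves the bound.

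Otherwise, some non-grid horizontal line between $r$ and $p$ meets $T$ in a single point $q_0$. Likewise, one between $p$ and $r'$ meets $T$ in a single point $q_1$. These points split $T$ into subtrees $T_1\supseteq B$, $T_2\ni p$ and $T_3\supseteq A$. Use $\psi(T_1)$ for $B$. For $A$, use $\varphi(T_3)$ together with the segment from $r'$ to $\varphi(q_1)$. This gives
$$\begin{aligned}
w(T_1)&\ge f_B(D)+y(q_0)-y(r),\\
w(T_2)&\ge y(q_1)-y(q_0)+x(q_1)-x(p),\\
w(T_3)&\ge f_A(D-\|r'-r\|_1)+y(r')-y(q_1)+x(r')-x(q_1).
\end{aligned}$$
Adding the three inequalities completes the proof. □

*Proof of Theorem 1(a):* Choose 54 pins uniformly in the following boxes:

- $r'$ in $[-\varepsilon,0]^2$, the 50 guides in their boxes, and an outer pin in $[501,502]\times[0,1]$;
- $p$ in $[-4,-3]\times[-2001,-2000]$;
- the source $r$ in $[-2,-1]\times[-4001,-4000]$.

Put $n'=n-54$, $\mu=\sqrt{\varepsilon\kappa n'/20000}$ and $\eta=\varepsilon/(2\mu)$. Each remaining pin has a uniform abscissa in $[0,1]$. Independently, its height is uniform in $[0,\eta]$ with probability $\mu/n'$, and uniform in $[-4003,-4002]$ otherwise.

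Scale by $10^{-4}$ and translate into the unit square. All densities are then at most $\max(10^4/\varepsilon,\kappa)$, so we take $\kappa_0=10^4/\varepsilon$.

W.h.p. the lane receives between $\mu/2$ and $2\mu$ pins. Let $A$ consist of these pins, $r'$, the guides and the outer pin. By Lemma 4 and (1), w.h.p. $A$ is an antenna whose minimizers of $F$ give $2^{\Omega(\mu)}$ jumps of $f_A$. Before scaling, these minimizers have delay below 1700. Indeed, the network $N$ plus a direct path to the outer pin already has $F<1700$.

Apply Lemma 5, with $B$ consisting of $r$ and the pins below it. The function $f_B$ is non-increasing, and is finite for $D\ge6$. By (2), each jump of $f_A$ gives a jump of $f$. These jumps occur at delays below $1700+4003$, which is less than 1 after scaling. □

*Proof of Theorem 1(b):* Identify the unit square with $[-\varepsilon,L-\varepsilon]^2$, where $L=501/(1-1/\kappa)$. Let the source and 50 sinks be uniform in this square. With probability $\Omega(1)$, they land in the source box and the guide boxes.

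Give each other pin an abscissa uniform in $[0,1]\cup(500,L-\varepsilon]$ and an independent height uniform in $[0,\eta]\cup(500,L-\varepsilon]$. The rescaled densities are at most $\kappa$. Each such pin is a lane pin or an outer pin.

The expected number of lane pins is $\mu=\Theta(n\eta)$. Choose $\eta$ so that $2\mu\eta=\varepsilon$, which gives $\mu=\Theta(\sqrt n)$. Now apply Lemma 4 and (1). □

*Proof of Theorem 1(c):* Let $k=\lfloor c_0n^{1/39}\rfloor$ for a small constant $c_0>0$. Use the same identification with $L=\sqrt{n/k}$, and put $\eta=\varepsilon/(18k)$. Divide the lane into $2k$ equal cells. Making every cell good prescribes $18k$ boxes. A given pin falls in each of them with probability $\Omega(1/(nk))$.

Let $E$ be the event that the source lies in its box, each prescribed box and guide box holds exactly one sink, and no other sink lies in $Q$. On $E$ the net is an antenna of order $k$. A pin falls in $Q$ with probability $O(k/n)$, so
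$$\Pr[E]\ge n^{-1}(c_1/k)^{18k}$$
for an absolute constant $c_1>0$.

Given $E$, the other sinks are independent and uniform outside $Q$. Each has height in $[\eta/3,2\eta/3]$ with probability $\Omega(\eta/L)$. Thus $M=\Omega(\sqrt{n/k})$ with conditional probability at least $1/2$. The right side of (1) is at least $(M/k)^k$. Hence
$$\mathbb E|S|\ge\frac1{2n}\left(\frac{c_2\sqrt n}{k^{39/2}}\right)^k$$
for an absolute constant $c_2>0$. For small $c_0$, this is $2^{\Omega(k)}$. □

## IV. Upper Bounds on Pareto Frontiers

From now on, all pins lie in the unit square. By Lemma 1(2), every Pareto-optimal tree has $d\le w=O(\sqrt n)$.

### A. Capped delay

**Theorem 2:** *W.h.p., a $\kappa$-smoothed net satisfies $|S_\Delta|\le2^{O(\kappa\Delta\sqrt n\log^{3/2}n)}$ for all $\Delta\ge1$.*

The reason is that root paths of optimal trees have few bends.

**Lemma 6:** *Suppose every axis-parallel square of side $2\rho$ contains at most $K$ pins. In a tree that is optimal for some $D\le\Delta$, each root path has at most $(2\Delta/\rho+1)(3K+24)$ key vertices.*

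*Proof:* Cut the path into at most $2\Delta/\rho+1$ pieces of length at most $\rho/2$. Consider a piece whose first key vertex is $v$. Let $\Sigma$ be the square of side $2\rho$ centered at $v$. Intersect $\Sigma$ with the subtree below $v$, and let $C$ be the component containing $v$.

We claim that $w(C)\le(12+K)\rho$. Extend $C$ to $\bar C$ by completing the tree edges that leave $\Sigma$ from $C$. Within $\bar C$, replace $C$ by the boundary of $\Sigma$, the row and column of $v$ in $\Sigma$, and a vertical stub from this row to each pin of $C$. These have total length at most $(12+K)\rho$.

The resulting network contains shortest paths from $v$ to the pins of $C$ and to the outer ends of the completed edges. By Lemma 1(1), we can move it onto $G$ without lengthening it. Substituting it for $\bar C$ increases no delay, so optimality proves the claim.

Each key vertex of the piece is a pin or has a side branch leading to a pin. These pins are distinct, so at most $K$ of them lie in $\Sigma$. Each remaining side branch contributes length at least $\rho/2$ to $C$, and these branches are disjoint. There are therefore at most $2(12+K)$ of them. □

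*Proof of Theorem 2:* Put $\rho=\kappa^{-1}\sqrt{(\log n)/n}$, and tile the unit square with cells of side $2\rho$. Each cell holds at most $4\log n$ pins in expectation. For $\kappa\le\sqrt n$, Chernoff and union bounds give $K=O(\log n)$ w.h.p. By Lemma 6, every root path of an optimal tree for $D\le\Delta$ then consists of at most
$$h=O\big(\kappa\Delta\sqrt{n\log n}\big)\tag{3}$$
straight segments. For $\kappa>\sqrt n$, the trivial bound $h\le4n$ already gives (3).

There are $n^{O(h)}$ such paths in $G$. The delay of a Pareto point is the length of one of them, and different Pareto points have different delays. □

*Remark 1:* A constant cap costs little wirelength. In a minimum-length tree on $G$, choose a maximal set of vertices at pairwise tree distance greater than 2. There are $O(\sqrt n)$ of them. Joining them to $r$ by Lemma 1(2) gives $f(4)\le f(\infty)+O(n^{1/4})$. For constant $\kappa$, the pins w.h.p. occupy $\Omega(n/\log n)$ of the cells above, so $f(\infty)=\Omega(\sqrt{n/\log n})$. Allowing delays above 4 then saves only a $\tilde O(n^{-1/4})$ fraction of the wirelength.

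### B. The entire frontier

**Theorem 3:** *For $\kappa\le n^{1/10}$, a $\kappa$-smoothed net satisfies $|S|\le2^{\tilde O(\kappa^{5/9}n^{17/18})}$ w.h.p.*

Long root paths are too numerous to count. We use instead the fact that $f$ is nearly flat at large delays.

**Lemma 7:** *For all $D$ above an absolute constant, $f(D)\le f(D+9)+O(\sqrt n\,D^{-3/2})$.*

*Proof:* Let $T$ be optimal for $D+9$, and call the tree distance from $r$ the *depth*. Consider the points at depth $D/2$ that have a descendant deeper than $D$. There are at most $2w(T)/D=O(\sqrt n/D)$ of them.

On the root path of each such point, mark the first grid vertex at depth at least $12j$, for $0\le j<\lfloor D/24\rfloor$. Grid edges have length at most 1, so the depths of the marks differ by at least 11. By the pigeonhole principle, two marks are at rectilinear distance $O(D^{-1/2})$. This is at most 2 for large $D$. Join these two marks by a shortest grid path.

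Every pin deeper than $D$ now has its delay reduced by at least 9. □

*Proof of Theorem 3:* Put $\Delta=\lceil(n/\kappa)^{4/9}\rceil$. Choose $t=\Theta(\sqrt n\,\Delta^{-3/2})$ to bound the error in Lemma 7 for all $D\ge\Delta$. Fix an integer $D\ge\Delta$.

Let $z\in[0,1]^{2n}$ list the coordinates, which we may assume distinct. Expanding the distances between consecutive key vertices writes the wirelength of an optimal tree as $a\cdot z$, where $a\in\mathbb Z^{2n}$ and $\|a\|_1\le8n$. Let $\mathcal A(z)$ be the set of these vectors over Pareto-optimal trees with delay in $[D,D+1]$. Different Pareto points have different wirelengths, so it suffices to bound $|\mathcal A(z)|$.

*Step 1: An exchange inequality.* Suppose $z$ and $z'$ have their coordinates in the same order, and $\|z-z'\|_\infty\le1/n$. Let $a\in\mathcal A(z)$ and $a'\in\mathcal A(z')$. The tree of $a'$, drawn on the grid of $z$, has wirelength $a'\cdot z$ and delay at most $D+9$. Lemma 7 for the net $z$ gives
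$$a\cdot z\le f(D)\le f(D+9)+t\le a'\cdot z+t.$$
Adding the symmetric inequality yields
$$(a-a')\cdot(z-z')\le2t.\tag{4}$$

*Step 2: Large shattered sets are unlikely.* Let $I$ be a set of $k\le 2n$ indices, and let $\theta\in\mathbb Z^I$. Say that $z$ *shatters* $(I,\theta)$ if all $2^k$ patterns $(\mathbf 1[a_i>\theta_i])_{i\in I}$ occur among $a\in\mathcal A(z)$. The pattern with ones exactly where $\theta_i\ge0$ shows that $\|\theta\|_1\le8n$. Hence the number of possible pairs $(I,\theta)$ is at most
$$\binom{2n}k\,2^k\binom{8n+k}k\le\big(O(n/k)\big)^{2k}.$$

Fix a pair, and condition on the coordinates outside $I$. Cut $[0,1]$ at these coordinates and at the multiples of $1/n$, obtaining at most $3n$ intervals. Partition $[0,1]^I$ according to the interval of each coordinate and the order within each interval. This gives at most $(5n)^k$ cells.

Suppose that two points $z,z'$ of one cell both shatter $(I,\theta)$. Choose $a\in\mathcal A(z)$ with $a_i>\theta_i$ exactly for those $i\in I$ with $z_i>z'_i$. Choose $a'\in\mathcal A(z')$ with the opposite pattern. By integrality and (4),
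$$\|z-z'\|_1\le(a-a')\cdot(z-z')\le2t.$$
So the shattering points of each cell lie in an $\ell_1$ ball of volume $(4t)^k/k!$.

The conditional density is at most $\kappa^k$. The probability that some pair of size $k$ is shattered is therefore at most
$$\big(O(n/k)\big)^{2k}\,\frac{(20\kappa nt)^k}{k!}\le\big(O(\kappa tn^3/k^3)\big)^k.$$
This is at most $2^{-k}$ for a suitable $k=\Theta(n(\kappa t)^{1/3})=\Theta(\kappa^{5/9}n^{17/18})$. If this $k$ exceeds $2n$, there is no such pair at all.

*Step 3: Counting.* The Sauer–Shelah lemma states that a family of subsets of an $N$-element set with VC dimension less than $k$ has at most $\sum_{j<k}\binom Nj$ members.

Encode $a$ by the set of integer pairs $(i,\theta)$ with $-8n\le\theta<a_i$. This encoding is injective, and the ground set has size $O(n^2)$. A set shattered by these encodings contains at most one pair for each $i$. By Step 2, $|\mathcal A(z)|\le n^{O(k)}$ with probability at least $1-2^{-k}$.

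Take a union bound over the $O(\sqrt n)$ relevant integers $D$. Theorem 2 covers the delays up to $\Delta$, since $\kappa\Delta\sqrt n=O(\kappa^{5/9}n^{17/18})$. □

## V. A Subexponential Exact Algorithm

**Theorem 4:** *Given $\kappa$ and $\Delta\ge1$, a deterministic algorithm computes $S_\Delta$ exactly for every net in the unit square, with a tree for each point. On $\kappa$-smoothed nets it takes $2^{O(\kappa\Delta\sqrt n\log^{3/2}n)}$ time w.h.p., counting arithmetic on coordinates at unit cost.*

A separator that cuts many tree edges has to record an exact arrival time on each of them. We instead separate along root paths, which determine their own arrival times.

Compute $K$ for the radius $\rho$ used in Theorem 2. Let $h$ be the smaller of $4n$ and twice the bound in Lemma 6, rounded up. Then $h$ bounds the number of segments on root paths for every input, and it satisfies (3) w.h.p.

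Let $G^+$ be $G$ with one extra grid line on each side. We call its boundary the *frame*. Let $\mathcal X$ be the family of pin sets strictly enclosed by simple cycles of $G^+$ with at most $2h+17$ segments.

**Algorithm Pareto-Paths($P,D$):**

1. List the set $\mathcal P$ of simple root paths in $G$ with at most $h$ segments and length at most $D$, including the trivial path.
2. Form all *states* $(U,X)$, where $U$ is a union of two paths of $\mathcal P$ and $X\in\mathcal X$. Set $V_0(U,X)=\infty$.
3. For $j=1,\dots,J$, where $J=(n+1)^2$, compute
$$V_j(U,X)=\min\Big\{w(U'\setminus U)+\sum_{i=1}^{\ell}V_{j-1}(U_i,X_i)\Big\}.\tag{5}$$
Here $U'\supseteq U$ is a union of four paths of $\mathcal P$, and $0\le\ell\le3$. The states $(U_i,X_i)$ must satisfy $U_i\subseteq U'$ and $X\subseteq U'\cup X_1\cup\dots\cup X_\ell$.
4. Return $\min_U\{w(U)+V_J(U,P)\}$.

Paths in a union may coincide. By induction, $V_j$ is non-increasing in $j$.

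**Lemma 8:** *For $0\le D\le\Delta$, Pareto-Paths returns $f(D)$.*

*Proof:* By induction, a finite value $V_j(U,X)$ yields paths of $\mathcal P$ that cover $X$ and add length at most $V_j(U,X)$ to $U$. A finite output therefore yields a network of delay at most $D$ and of no greater length. So the output is at least $f(D)$.

For the converse, let $T$ be optimal for $D$. Extend it to a spanning tree $T^+$ of $G^+$ as follows. A vertex of $G$ outside $T$ takes as parent its horizontal neighbor toward the column of $r$. If it is in that column, it takes its vertical neighbor toward $r$. Then add the frame minus one edge, and join it to $G$ by one edge.

Write $\pi(v)$ for the root path of $v$ in $T^+$. It has at most $h+8$ segments. Its intersection with $T$ is a prefix $\tau(v)$, which belongs to $\mathcal P$.

For an edge $e=uv$ outside $T^+$, let $C_e$ be the unique cycle in $T^+\cup\{e\}$. Let $X_e$ be the set of pins strictly inside $C_e$, and let $E_e$ be the set of edges of $T$ whose interiors are strictly inside $C_e$. Put $U_e=\tau(u)\cup\tau(v)$. Then $(U_e,X_e)$ is a state. We prove by induction on $j$ that
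$$V_j(U_e,X_e)\le w(E_e\setminus U_e)\tag{6}$$
whenever $C_e$ encloses at most $j$ grid cells.

The duals of the edges outside $T^+$ form a spanning tree on the faces. Root it at the outer face. The cells inside $C_e$ then form the subtree below $e$.

Let $\gamma$ be the inside cell adjacent to $e$, and let $e_1,\dots,e_\ell$ be its other sides outside $T^+$. The cells inside $C_e$ are partitioned into $\gamma$ and the cells inside the cycles $C_{e_i}$. Let $U'$ be the union of $\tau(v)$ over the four corners $v$ of $\gamma$.

A pin of $X_e$ that lies in no $X_{e_i}$ is a corner of $\gamma$ or lies on some $C_{e_i}$. In either case it lies on the root path of a corner. Since it belongs to $T$, it lies on $U'$. Hence $U'$ and the states $(U_{e_i},X_{e_i})$ are allowed in (5).

To bound the cost, consider any non-tree edge $e'=u'v'$ and any vertex $v$. Once $\pi(v)$ leaves $\pi(u')\cup\pi(v')$, it never returns. Its remaining edges are therefore strictly on the same side of $C_{e'}$ as $v$.

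Every corner of $\gamma$ is inside or on $C_e$, and outside or on each $C_{e_i}$. It follows that $U'\setminus U_e\subseteq E_e$, and that $U'$ shares no edge with any $E_{e_i}\setminus U_{e_i}$. Thus the edge sets
$$U'\setminus U_e,\quad E_{e_1}\setminus U_{e_1},\quad\dots,\quad E_{e_\ell}\setminus U_{e_\ell}$$
are disjoint subsets of $E_e\setminus U_e$. Now (5) and the induction hypothesis give (6). The base case is $\ell=0$.

Finally, let $e$ be the omitted frame edge. Then $C_e$ is the frame, $X_e=P$, and $E_e$ is all of $T$. By (6), the output is at most $w(T)$. □

*Proof of Theorem 4:* The families $\mathcal P$ and $\mathcal X$ have size $n^{O(h)}$, so one call takes $n^{O(h)}$ time. Every jump of $f$ in $[0,\Delta]$ occurs at the length of a root path with at most $h$ segments. Run the algorithm for each of these $n^{O(h)}$ lengths that is at most $\Delta$. Recover the trees by backtracking, and keep the non-dominated ones. The time bound follows from (3). □

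**Corollary 1:** *Fix $\kappa\ge\kappa_0$ and $\Delta\ge1$. For the worst $\kappa$-smoothed distribution, both the size of $S_\Delta$ and the time needed to list it are $2^{\tilde\Theta(\sqrt n)}$ w.h.p. Without smoothing, both can be $2^{\Omega(n)}$.*

*Proof:* Combine Theorems 1(a), 2 and 4. For the last statement, take $\kappa=n$ in Theorem 1(a). □

## VI. Conclusion

Perturbing the pins does not make the wirelength–delay frontier polynomial, because rectilinear geometry fixes exchange rates that the perturbation cannot change. On the Hanan grid, with a constant delay cap and a sufficiently large constant $\kappa$, smoothing lowers the exponent from at least linear in $n$ to $\tilde\Theta(\sqrt n)$. This holds both for the size of the frontier and for the time to compute it.

Three questions remain open.

- For the uncapped frontier, our exponents $1/2$ and $17/18$ do not match, and we do not have a subexponential algorithm.
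- For uniform pins, our lower bound holds only in expectation. We do not know the typical size.
- The Pareto points produced by Lemma 3 are collinear. The frontier over all routing trees might still consist of polynomially many line segments after smoothing.
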